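# The Projection Rule Without Associativity: Storage Capacity of Octonion-Valued Hopfield Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection rule stores $N-1$ generic patterns in a complex-valued or quaternion-valued Hopfield network with $N$ neurons. It relies on associativity, which the energy function of such a network does not need. We determine what survives on the octonions. For both the split-sign and the continuous-valued activation functions, the equations of the projection rule have a sharp solvability threshold at
$$(8-2\sqrt{14})\,N\approx 0.5167\,N$$
random patterns. Below the threshold, a local iterative rule computes Hermitian weights without self-feedback that store every pattern exactly. For the continuous-valued network, we also show that no choice of Hermitian weights stores more than $(3/5+o(1))N$ generic patterns, unless the neurons are uncoupled. Hence the loss of capacity from quaternions to octonions cannot be repaired by another learning rule. The proof combines Kronecker modules, the symmetry groups $\mathrm{Spin}(8)$ and $G_2$, and free probability.

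**Keywords:** Hopfield neural network, hypercomplex-valued neural network, octonions, projection rule, storage capacity.

## 1. Introduction

A Hopfield network needs two ingredients to serve as an associative memory: an energy that decreases along its trajectories, and a learning rule that makes prescribed patterns stationary (Hopfield, 1982). Hypercomplex-valued Hopfield neural networks (HHNNs) apply this scheme to multidimensional data by taking states and weights in a finite-dimensional real algebra.

The first ingredient is available in great generality. De Castro and Valle (2020) showed that the energy argument only requires the real part of the product to be associative. Their theory thus covers the octonions, which motivated it. They left the design of efficient learning rules for future work.

The second ingredient is more delicate, because the classical rule for exact storage regroups products of three hypercomplex numbers. We therefore ask whether that rule has a non-associative counterpart, and whether giving up associativity costs memory. We answer both questions for the octonions.

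### 1.1. A Short Literature Review on Learning Rules for HHNNs

Hebbian learning stores only on the order of $N/\log N$ random bipolar patterns exactly (McEliece et al., 1987). The projection rule of Personnaz et al. (1985) and Kanter and Sompolinsky (1987) stores up to $N-1$, and Diederich and Opper (1987) gave a local iteration for it. Lee (2006) extended the rule to complex numbers and Isokawa et al. (2013) to quaternions.

Octonion-valued networks were introduced by Kuroe and Iima (2016) in continuous time and by de Castro and Valle (2018) in discrete time. Where the projection rule is unavailable, a common response has been to change the model. Valle and Lobo (2020) use recurrent correlation networks, which cover the octonions but have a hidden neuron for each pattern. Kobayashi (2024) extends the vector product network to quaternions in order to recover a projection rule. As far as we know, neither the capacity of an octonionic projection rule nor an upper bound separating octonions from quaternions has been established.

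### 1.2. Contributions and Organization of the Paper

Theorem 1 gives the exact asymptotic capacity $8-2\sqrt{14}$ of the octonionic projection rule. This is more than twice the value $1/4$ obtained by restricting the weights to a complex subalgebra. The theorem also places the capacity of the continuous-valued network, optimized over all learning rules, between $0.5166$ and $0.6$. The quaternion-valued network reaches the load $1$.

Section 2 collects the facts we need on octonions. Section 3 presents the main theorem and the learning rule. Section 4 compares them with the associative case, and Section 5 contains concluding remarks. The proof is in the appendix.

## 2. Octonions

An octonion is written $x=x_0+x_1\mathbf i_1+\dots+x_7\mathbf i_7$, and we set $\mathbf i_0=1$. Its real part is $\mathrm{Re}\{x\}=x_0$, its vector part is $\mathrm{Ve}\{x\}=x-x_0$, and its conjugate is $\bar x=x_0-\mathrm{Ve}\{x\}$. It is *pure* if $x_0=0$. The form $\mathcal B(x,y)=\mathrm{Re}\{\bar xy\}$ is the Euclidean inner product on $\mathbb O\cong\mathbb R^8$.

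We use the following standard facts (Baez, 2002). The norm is multiplicative, and
$$\mathcal B(wx,y)=\mathcal B(x,\bar wy)=\mathcal B(w,y\bar x).\tag{1}$$
Only real numbers associate with all octonions:
$$(uc)v=u(cv)\ \text{ for all }u,v\in\mathbb O\quad\Longrightarrow\quad c\in\mathbb R.\tag{2}$$
The automorphism group of $\mathbb O$ is $G_2$, which acts irreducibly on the pure octonions. By triality, $\mathrm{Spin}(8)$ consists of the triples of rotations satisfying $g_1(w)g_2(x)=g_3(wx)$, and $g_1,g_2,g_3$ are its three irreducible representations of dimension $8$.

For octonionic vectors and matrices, $\langle\cdot,\cdot\rangle$ denotes the sum of $\mathcal B$ over the entries, $\|\cdot\|$ the associated norm, and $X^*$ the conjugate transpose. By (1), a Hermitian matrix acts on $\mathbb O^N$ as a real symmetric operator.

## 3. Octonion-Valued Hopfield Neural Networks

A weight matrix $W\in\mathbb O^{N\times N}$ is *admissible* if $w_{ij}=\bar w_{ji}$ and $w_{ii}=0$. A state is a vector $\mathbf x\in\mathcal S^N$. An update replaces $x_i$ by $f(\sum_jw_{ij}x_j)$, and leaves it unchanged where $f$ is undefined. We consider the two Cayley–Dickson models of de Castro and Valle (2020):

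- **Split-sign:** $\mathcal S=\{-1,+1\}^8$, and $f$ takes the sign of each component.
- **Continuous-valued:** $\mathcal S$ is the unit sphere, and $f(v)=v/|v|$.

In both models, the energy $-\frac12\langle\mathbf x,W\mathbf x\rangle$ decreases whenever an asynchronous update changes the state.

### 3.1. Storage Capacity

Let $\Xi\in\mathcal S^{N\times p}$ have the patterns $\xi^1,\dots,\xi^p$ as its columns.

**Definition 1 (Projection rule).** An admissible matrix $W$ *realizes the projection rule* for $\Xi$ if $W\Xi=D\Xi$ for a real diagonal matrix $D$ with positive diagonal.

Such a matrix makes all the patterns stationary. This is the equation satisfied by the classical rule after self-feedback is removed (see Section 4.1).

Fix $\alpha>0$ and let $p=\lfloor\alpha N\rfloor$. In the split-sign model, a property holds for *typical* $\Xi$ if its probability tends to one for uniformly random $\Xi$. In the continuous-valued model, it must hold for almost every $\Xi$ once $N$ is large.

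**Theorem 1.** *Let $\alpha_0=8-2\sqrt{14}$. The following hold for typical $\Xi$.*

*(a) In both models, if $\alpha<\alpha_0$, there is an admissible $W$ with $W\Xi=\Xi$. More generally, $W\Xi=R$ has an admissible solution if and only if the columns of $R$ satisfy $\langle\xi^\mu,r^\nu\rangle=\langle\xi^\nu,r^\mu\rangle$ for all $\mu,\nu$.*

*(b) In both models, if $\alpha>\alpha_0$, no nonzero Hermitian $Q$ satisfies $Q\Xi=0$. In particular, taking $Q=D-W$, the projection rule cannot be realized.*

*(c) In the continuous-valued model, if $\alpha>3/5$, no nonzero admissible $W$ makes all the patterns stationary.*

**Remark 1.** An admissible matrix has $4N(N-1)$ real parameters, and the right-hand sides in (a) form a space of dimension $8Np-\binom p2$. Equating the leading terms gives $\alpha^2-16\alpha+8=0$, whose smaller root is $\alpha_0$. This is an analogue of Maxwell's count in rigidity theory and Gram matrix completion (Singer and Cucuringu, 2010). The count alone proves nothing: on quaternions it predicts $4-2\sqrt3\approx0.536$, whereas the true threshold is $1$. The difficulty is to exclude hidden dependencies among the equations.

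### 3.2. A Learning Rule

The weights in (a) solve a real linear system, so they can be found with polynomially many arithmetic operations. They can also be learned by a symmetrized form of the iteration of Diederich and Opper (1987).

**Corollary 1.** *Let $\alpha<\alpha_0$, let $\Xi$ be typical, and let $0<\eta<\|\Xi\|^{-2}$. Starting from $W=0$, repeat*
$$R=\Xi-W\Xi,\qquad w_{ij}\leftarrow w_{ij}+\eta\sum_{\mu=1}^p\big(r_i^\mu\bar\xi_j^\mu+\xi_i^\mu\bar r_j^\mu\big)\quad(i\ne j).$$
*The iterates converge geometrically to the admissible solution of $W\Xi=\Xi$ of least norm.*

*Proof.* On admissible matrices, $\mathcal A(W)=W\Xi$ has norm at most $\|\Xi\|$. By (1), the update is $W\leftarrow W+2\eta\mathcal A^T(\Xi-\mathcal AW)$. The system is solvable by Theorem 1, and $1-2\eta\mathcal A^T\mathcal A$ is a strict contraction on $(\ker\mathcal A)^\perp$, where the iterates lie. ∎

## 4. Examples

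### 4.1. Complex-Valued and Quaternion-Valued Networks

For generic patterns with unit complex or quaternionic entries and $p\le N-1$, let $P=\Xi(\Xi^*\Xi)^{-1}\Xi^*$. Associativity gives $P\Xi=\Xi$. No coordinate vector lies in the span of the patterns, so $P_{ii}<1$. Hence $W=P-\mathrm{diag}(P)$ realizes the projection rule with $D=1-\mathrm{diag}(P)$.

Thus, at every load $3/5<\alpha<1$, almost every pattern set can be stored on the unit quaternions, and almost none on the unit octonions.

### 4.2. Octonion-Valued Networks with Complex Weights

Left multiplication by $\mathbb R+\mathbb R\mathbf i_1$ makes $\mathbb O$ a complex vector space of dimension four. Each pattern then splits into four vectors of $\mathbb C^N$, to which the complex projection rule applies. For generic continuous-valued patterns, this works exactly when $4p<N$. Theorem 1(a) more than doubles that range.

## 5. Concluding Remarks

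Real-part associativity preserves the energy function of a Hopfield network, but it does not preserve the storage capacity. On the octonions, the projection rule can be realized up to the load $8-2\sqrt{14}$ and no further.

Our results concern stationary states and do not estimate basins of attraction. The bound $3/5$ applies only to the continuous-valued model, whose exact capacity over all learning rules remains open within $[8-2\sqrt{14},\,3/5]$. The higher Cayley–Dickson algebras also remain open, since our proof uses the irreducible symmetry of the octonions.

## Appendix – Proof of Theorem 1

Sections A.1–A.3 treat generic patterns. The idea is that a hidden dependency would make each new pattern remove a fixed module larger than expected. Symmetry forces this module to be very large, which contradicts an expansion property of the octonion product. Section A.4 proves (c). Sections A.5–A.7 pass to random signs and prove (b) and (a).

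### A.1. Kronecker Modules

In A.1–A.3 the scalars are complex, $\mathcal B$ is extended bilinearly, and *generic* means "on a nonempty Zariski-open set". We treat two cases together.

- **Case I.** $V=\mathbb O\otimes\mathbb C$, $d=8$, $L_wx=wx$, $\Gamma=\mathrm{Spin}(8,\mathbb C)$, and $\beta=\alpha_0$.
- **Case II.** $V$ is the complexified space of pure octonions, $d=7$, $L_wx=\mathrm{Ve}\{wx\}$, $\Gamma=G_2(\mathbb C)$, and $\beta$ is irrational with $0<\beta-3/5<10^{-4}/N$.

In both cases $w\mapsto L_w$ is injective on $\mathbb O\otimes\mathbb C$, and $L_w^T=L_{\bar w}$. For a matrix $Q$, let $L_Q$ be the block matrix $(L_{q_{ij}})$.

A *module* $X$ is a pair of finite-dimensional spaces with a linear map $m:X_1\to V\otimes X_2$. We write $m_a:X_1\to X_2$ for its components. A submodule is a pair of subspaces with $m(X_1')\subset V\otimes X_2'$. A morphism is a pair of linear maps commuting with all the $m_a$. The *slope* of $X$ is $\dim X_1/\dim X_2$, and we set
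$$\theta(X)=\dim X_1-\beta\dim X_2.$$
Since $\beta$ is irrational, $\theta(X)$ determines both dimensions.

Submodules satisfy $\theta(A+B)+\theta(A\cap B)=\theta(A)+\theta(B)$. It follows that $X$ has a unique submodule $X^+$ maximizing $\theta$, and that $A\subset X$ implies $A^+\subset X^+$. Call $X$ *positive* if $X^+=X$ and *negative* if $X^+=0$. Quotients of $X^+$ are positive, and submodules of $X/X^+$ are negative. Hence
$$\text{every morphism from a positive module to a negative module is zero.}\tag{3}$$

Let $I=(V,\mathbb C)$ with $m$ the identity. Then $\mathrm{Hom}(X,I)=X_2^*$. Let $E=(\mathbb O\otimes\mathbb C,V^*)$ with $m(w)=L_w$. A pattern $x\in V^N$ is a morphism $E^N\to I$, which sends a row of weights $k$ to $\sum_jL_{k_j}x_j$. For $\Xi\in V^{N\times p}$, define
$$F(\Xi)=\bigcap_\mu\ker\xi^\mu\subset E^N.$$

We say that $\Gamma$ *acts* on a module if it acts rationally on both spaces and $m$ is equivariant. It acts on $I$ and $E$ by Section 2. The submodule $E^+$ is invariant and nonzero, so irreducibility of $V^*$ gives $E^+=E$. In both cases,
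$$0<\theta(E)=8-d\beta\le\beta(d-\beta)=\beta\,\theta(I).\tag{4}$$

### A.2. Symmetry and Expansion

A module is *stable* if every nonzero proper submodule has smaller slope.

**Lemma 1.** *Let $\Gamma$ act on a stable module $Y$ with $m$ injective. Put $n=\dim Y_2$, and assume $n\le dN$ and $0<n\,\theta(Y)\le d-\beta$. If the action on $Y_2$ is nontrivial, then we are in Case I and $n\ge56$.*

*Proof.* We denote irreducible representations by their dimensions (Slansky, 1981). For $\mathrm{Spin}(8)$, the dimensions below $56$ are $1,8,28,35$, and
$$V\otimes8=1+28+35\ \text{ or }\ 8+56,\qquad V\otimes28=8+56+160,$$
$$V\otimes35=8+112+160\ \text{ or }\ 56+224.$$
For $G_2$, the dimensions below $64$ are $1,7,14,27$, and
$$V\otimes7=1+7+14+27,\quad V\otimes14=7+27+64,\quad V\otimes27=7+14+27+64+77.$$

Let $v=\dim Y_1$, so that $\beta n<v\le\beta n+(d-\beta)/n$. Nontriviality gives $n\ge d$, and hence $v/n<7/8$. In Case I, suppose that $n<56$. Then $v<30$. In Case II, $v-3n/5\ge1/5$, so $\theta(Y)>0.199$. This gives $n\le32$ and $v<21$.

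Write $Y_2=A\oplus B\oplus C$, where $A$ is the trivial part, $B$ is the sum of the constituents of dimension $d$, and $C$ is the rest. The trivial part of $Y_1$ has dimension at most $\dim B/d$.

Suppose a nontrivial irreducible subrepresentation of $Y_1$ maps into $V\otimes(A\oplus B)$. By the decompositions above, it generates a submodule whose second space has dimension at most $8$. Its slope is at least $7/8$, contrary to stability. So the nontrivial part of $Y_1$ embeds in $V\otimes C$.

In Case I this gives $v\le\dim B/8+(8/28)\dim C\le2n/7$. In Case II, if $27$ does not occur in $C$, it gives $v\le\dim B/7+\dim C/2\le n/2$. If $27$ occurs, then $C=27$ and $B=0$. Then $Y_1\subset7+14$, and $v<21$ gives $v\le14$. Each alternative contradicts $v>\beta n$. ∎

**Lemma 2.** *In Case I, let $p\ge N/2$ and let $\Xi$ be generic. Every submodule $X\subset F(\Xi)$ with $\dim X_2\le N/2$ satisfies $\dim X_1\le\frac8{17}\dim X_2$.*

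*Proof.* Identify $V^*$ with $V$. We first show that
$$\dim\big(X_2\cap(V\otimes R)\big)\le5\dim R\qquad\text{for every }R\subset\mathbb C^N.\tag{5}$$
The pairs $(R,U)$ with $\dim R=r$, $U\subset V\otimes R$ and $\dim U=k$ form a variety of dimension $r(N-r)+k(8r-k)$. If $5r<k\le N/2$, this is less than $kN/5+3k^2/5\le kp$. Orthogonality to $U$ imposes $kp$ independent conditions on $\Xi$. So a generic $\Xi$ is orthogonal to no such $U$, which proves (5).

Choose a nonzero $R$ maximizing $\dim(X_2\cap(V\otimes R))/\dim R$, and minimal with this property. Repeat in the quotient by $R$. The resulting filtration splits the dimensions of $X$ among submodules $(K,U)\subset E\otimes R$, for various spaces $R$. In each of them $\dim U\le5\dim R$, and every nonzero proper $R'\subset R$ satisfies
$$\frac{\dim(U\cap(V\otimes R'))}{\dim R'}<\frac{\dim U}{\dim R}.$$
It suffices to treat one such piece with $K\ne0$.

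Give $V$ its standard Hermitian product. By the Kempf–Ness theorem for quivers (King, 1994), the displayed condition gives a Hermitian product on $R$ for which the orthogonal projection onto $U$ has scalar partial trace over $V$. Let $P$ and $Z$ be the orthogonal projections onto $K$ and $U^\perp$. With $\tau$ the normalized trace on $V\otimes R$, put $\kappa=\tau(P)$ and $u=1-\tau(Z)\le5/8$.

By (1), the components of $E$ are the orthogonal maps $m_a(w)=\bar w\,\mathbf i_a$. Consider $\Phi(M)=\frac18\sum_am_aMm_a^*$ on $\mathrm{End}(V)$. The seven right multiplications by imaginary units anticommute, and their products of length $j=0,1,2,3$ form an orthogonal basis of $\mathrm{End}(V)$. Apart from the isometry induced by $w\mapsto\bar w$, the map $\Phi$ multiplies these products by
$$\tfrac18\big(1+(-1)^j(7-2j)\big)=1,\ -\tfrac12,\ \tfrac12,\ 0.$$
Thus $\Phi$ fixes the identity, preserves traceless matrices, and has norm $1/2$ on them.

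Write $P=P_0+P'$ and $Z=Z_0+Z'$, where $P_0,Z_0$ are the orthogonal components in $1\otimes\mathrm{End}(R)$. Then
$$Z_0=(1-u)1,\qquad\tau(Z'^2)=u(1-u),\qquad\tau(P'^2)\le\kappa(1-\kappa).$$
Since $m_aK\subset U$ for every $a$,
$$0=\tau\big((\Phi\otimes1)(P)\,Z\big)\ge\kappa(1-u)-\tfrac12\sqrt{\kappa(1-\kappa)\,u(1-u)}.$$
Hence $4\kappa(1-u)\le(1-\kappa)u$, that is, $\kappa\le u/(4-3u)\le8u/17$. ∎

### A.3. Generic Patterns

**Proposition 1.** *In both cases, if $N$ is large and $p\ge\beta N+18\sqrt N$, then $F(\Xi)$ is negative for generic $\Xi\in V^{N\times p}$.*

*Proof.* Containing a submodule of prescribed dimensions is a closed condition on $\Xi$, because Grassmannians are projective. So, for every $p$, the function $\theta(F(\Xi)^+)$ takes its minimum $\varphi(p)$ generically. Put $\Delta(p)=\varphi(p)-\varphi(p+1)$. For generic $(\Xi,x,y)$, write
$$T=F(\Xi)^+,\qquad T_x=F(\Xi,x)^+=(T\cap\ker x)^+,\qquad T_{xy}=F(\Xi,x,y)^+.$$
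Since $T/(T\cap\ker x)$ embeds in $I$, we have $\Delta(p)\le\theta(I)$. Moreover,
$$\theta(T)+\theta(T_{xy})\ge\theta(T_x+T_y)+\theta(T_x\cap T_y)=\theta(T_x)+\theta(T_y),\tag{6}$$
so $\Delta$ is nonincreasing.

Let $p_1=\lceil\beta N\rceil$ and $J=\lceil17\sqrt N\rceil$. Suppose for contradiction that $\varphi(p_1+J)>0$.

*Step 1: two equal decrements.* For $p_1\le p<p_1+J$, the quotient $T/T_x$ is nonzero and positive, with $0<\theta(T/T_x)=\Delta(p)<8$. The dimensions of the second spaces of these quotients sum to at most $8N$, so at most $8\sqrt N$ of them exceed $\sqrt N$. For the others, $\Delta(p)$ has at most $8\sqrt N$ possible values. By monotonicity, we can fix $p$ in this range with
$$\Delta(p)=\Delta(p+1),\qquad\dim(T/T_x)_2\le\sqrt N.$$

*Step 2: the quotient does not depend on the patterns.* Equality now holds in (6). By uniqueness of maximizers,
$$T_x+T_y=T,\qquad T_x\cap T_y=T_{xy}.$$
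The same holds for the pairs $(x,x-y)$ and $(y,x-y)$, with the same $T_{xy}$. Hence $T_{x-y}/T_{xy}$ maps isomorphically onto both $T/T_x$ and $T/T_y$. The morphisms $x$ and $y$ agree on $T_{x-y}$. Therefore the isomorphism class of the module $T/T_x$, together with its morphism $x$ to $I$, is unchanged when $x$ is replaced by $y$.

The isomorphism $T_y/T_{xy}\to T/T_x$ shows that the class is also unchanged when $y$ is appended to $\Xi$. Appending $y$ and deleting $\xi^\mu$, we may replace the patterns one at a time by new generic ones. So the class is constant on a Zariski-open set. Denote it by $\pi:G\to I$. The module $G$ is positive, and $\ker\pi\cong(T\cap\ker x)/T_x$ is negative.

For $\gamma\in\Gamma$, let $X^\gamma$ be the module $X$ with $m$ replaced by $(\gamma\otimes1)m$. The isomorphisms $E^\gamma\cong E$ and $I^\gamma\cong I$ carry generic patterns to generic patterns. Hence $G^\gamma\cong G$.

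*Step 3: lifting.* Fix a generic $\Xi$. The vectors $x$ for which $x|_T$ factors through $\pi$ form a linear subspace containing the generic vector. Thus every morphism $T\to I$ lifts to $G$.

Every morphism $G\to I$ lifts as well. Indeed, compose it with $T\to T/T_x\cong G$ and lift. By (3), the lift vanishes on $T_x$, so it descends to $G$.

*Step 4: a stable submodule.* A submodule of $G$ with zero second space is positive and lies in $\ker\pi$, so it is zero. Hence $m$ is injective on $G$. Choose $Y\subset G$ of maximal slope $\lambda$, and minimal with this property. Then $Y$ is stable and $\lambda>\beta$. Put $n=\dim Y_2$.

Every morphism $Y\to I$ extends to $G$ and then lifts, so $\dim\mathrm{Hom}(Y,G)\ge n$. The modules of slope $\lambda$ with no submodule of larger slope form an abelian category, in which $Y$ is simple and $\mathrm{End}(Y)=\mathbb C$. The image of the evaluation map $Y\otimes\mathrm{Hom}(Y,G)\to G$ lies in this category, so the map is injective. Thus $G$ contains $Y^n$, and positivity of $G$ gives
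$$0<n\,\theta(Y)\le\theta(G)\le d-\beta.\tag{7}$$

A sum of pairwise non-isomorphic stable submodules of slope $\lambda$ is direct, so $G$ contains only finitely many isomorphism classes of them. The group $\Gamma$ permutes these classes and has no proper subgroup of finite index. Hence $Y^\gamma\cong Y$ for all $\gamma$. These isomorphisms form an algebraic central extension of $\Gamma$ by $\mathbb C^\times$. It splits because $\Gamma$ is semisimple and simply connected. So $\Gamma$ acts on $Y$.

*Step 5: the contradiction.* Suppose the action on $Y_2$ is trivial. Then $m(Y_1)=V\otimes Y'$ for some $Y'\ne0$, so $G$ contains $I$ and $\Delta(p)=\theta(G)\ge\theta(I)$. All earlier decrements must then equal $\theta(I)$. By (4), $\varphi(p)=N\theta(E)-p\,\theta(I)\le0$, a contradiction.

Otherwise Lemma 1 puts us in Case I with $n\ge56$, and (7) gives
$$\lambda-\beta\le7.5/56^2<0.0024.$$
The morphisms $T\to I$ have zero common kernel, and so do their lifts to $G$. Intersecting kernels one at a time, we obtain a chain from $T$ down to $0$ whose successive quotients embed in $G$. Each quotient has slope at most $\lambda$ and a second space of dimension at most $\sqrt N$.

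Let $X$ be the first member of the chain with $\dim X_2\le N/2$. If $X=T$, its slope exceeds $\beta$. If not, then $\dim X_2\ge0.49N$. Since $\dim T_2\le8N-p\le7.5N$, we also have
$$\theta(X)\ge\theta(T)-0.0024\cdot7.5N>-0.018N.$$
In either case the slope of $X$ exceeds $\beta-0.037>8/17$. This contradicts Lemma 2. ∎

We now use the noncommutative rank theorem (Fortin and Reutenauer, 2004; Ivanyos et al., 2017). It states that if a space $\mathcal T$ of linear maps satisfies $\dim\mathcal T(S)\ge\dim S$ for every subspace $S$ of the domain, then $\mathbb C^{k\times k}\otimes\mathcal T$ contains an injective map for some $k$.

**Proposition 2.** *Let $\alpha'$ be rational, with $\alpha'>\alpha_0$ in Case I and $\alpha'>3/5$ in Case II. There is an $n$, with $\alpha'n$ an integer, such that for generic $\Xi,\Theta\in V^{n\times\alpha'n}$ the system*
$$L_Q\Xi=0,\qquad L_Q^T\Theta=0\tag{8}$$
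*has no nonzero solution $Q\in(\mathbb O\otimes\mathbb C)^{n\times n}$.*

*Proof.* Take $N$ large with $p=\alpha'N$ an integer, and take $F=F(\Xi)$ negative. Every subspace $K\subset F_1$ satisfies $N\dim K\le p\dim\sum_am_aK$. Let $\mathcal T=\mathbb C^{p\times N}\otimes\mathrm{span}\{m_a\}$. If $K$ is spanned by the components of the vectors in $S\subset\mathbb C^N\otimes F_1$, then
$$\dim S\le N\dim K\le p\dim\textstyle\sum_am_aK=\dim\mathcal T(S).$$
So $\sum_a\Theta_a^T\otimes m_a$ is injective for some matrices $\Theta_a$ of size $M\times\alpha'M$. Its kernel is the space of $M\times N$ solutions of (8) with $\Theta=\sum_a\Theta_a\mathbf i_a$.

Block diagonal sums of $M$ copies of $\Xi$ and of $N$ copies of $\Theta$ give a pair with $n=MN$. Injectivity is a Zariski-open condition. ∎

### A.4. Proof of Part (c)

From now on, spaces of octonionic vectors and matrices are real. We will use the following principle:

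> **(R)** A matrix depending polynomially on a point of $(S^7)^{N\times p}$ attains its maximal rank almost everywhere.

It holds because the minors are analytic functions on a connected manifold.

Choose a rational $\alpha'\in(3/5,\alpha)$ and take $n$ from Proposition 2, Case II. We first construct at most $\alpha'N+14n$ vectors $\eta^\mu$ with pure entries such that, for Hermitian $Q$,
$$\mathrm{Ve}\{Q\eta^\mu\}=0\ \text{ for all }\mu\quad\Longrightarrow\quad Q=0.\tag{9}$$

Divide the neurons into blocks of size $n$, with fewer than $n$ left over. Give each block $\alpha'n$ generic vectors supported on it. By (8), they force the entries of $Q$ between different blocks to vanish. Next, for each position in a block and each imaginary unit, use the vector with that unit at that position in every block. These $7n$ vectors force the diagonal blocks to vanish. Finally, seven vectors supported on each leftover neuron force its column, and hence its row, to vanish. This proves (9).

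Stationarity implies the linear conditions
$$(W\xi^\mu)_i\in\mathbb R\,\xi_i^\mu\qquad\text{for all }i,\mu.\tag{10}$$
Consider the all-ones pattern $\mathbf 1$ and the patterns with entries
$$\xi_i^\mu=\frac{1+\varepsilon\eta_i^\mu}{|1+\varepsilon\eta_i^\mu|}=1+\varepsilon\eta_i^\mu+O(\varepsilon^2).$$
For large $N$, there are at most $p$ patterns in this list.

Suppose (10) has admissible solutions $W_\varepsilon$ of norm one along a sequence $\varepsilon\to0$. The vector $W_\varepsilon\mathbf 1$ is real, so $Q_\varepsilon=W_\varepsilon-\mathrm{diag}(W_\varepsilon\mathbf 1)$ is Hermitian. It annihilates $\mathbf 1$ and satisfies (10). Pass to a subsequence with $Q_\varepsilon\to Q\ne0$. Then $\varepsilon^{-1}Q_\varepsilon\xi^\mu\to Q\eta^\mu$, and (10) shows that this limit is real. This contradicts (9).

So, for some patterns, $W=0$ is the only admissible solution of (10). By (R), the same holds almost everywhere. ∎

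### A.5. From Generic to Random Patterns

A *sign* vector or matrix has independent uniform $\pm1$ entries. We write "w.h.p." for "with probability tending to one", and estimates $o(\cdot)$ on random quantities hold in probability.

The next proof adapts the dual-system method of Mai et al. (2023) to operator coefficients. Shlyakhtenko and Skoufranis (2015) give related results on tensor products.

**Lemma 3.** *Let $A_k,B_k$ be finitely many fixed complex matrices such that $\sum_k(a_kA_k+b_kB_k)$ is injective for some scalars $a_k,b_k$. For independent $\ell\times\ell$ sign matrices $X_k$, the kernel of*
$$\Lambda=\sum_k\big(A_k\otimes X_k\otimes1+B_k\otimes1\otimes X_k\big)$$
*has dimension $o(\ell^2)$. In particular, if all $B_k=0$, the kernel of $\sum_kA_k\otimes X_k$ has dimension $o(\ell)$.*

*Proof.* By the asymptotic freeness theorem for matrices with independent entries (see Dykema, 1993; Mingo and Speicher, 2017), the $*$-moments of the $X_k/\sqrt\ell$ converge in probability to those of free circular elements. The normalized trace factors over tensor products, so the spectral distribution of $\Lambda^*\Lambda/\ell$ converges as well. It therefore suffices to prove that the limiting operator is injective. Circular elements are linear combinations of free semicircular ones, so this follows by applying the next claim to each tensor factor in turn.

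*Claim.* Let $T_0,\dots,T_r$ be matrices over a von Neumann algebra $\mathcal N$ with a faithful normal finite trace. Let $s_1,\dots,s_r$ be the standard semicircular operators on the full Fock space. If $T_0+\sum_{k\ge1}\lambda_kT_k$ is injective for some scalars $\lambda_k$, then so is $P=T_0\otimes1+\sum_{k\ge1}T_k\otimes s_k$.

Suppose the kernel projection $e$ of $P$ is nonzero. Let $\mathbb E$ be the partial trace over the second factor, and let $e'$ be the support projection of $\mathbb E(e)$. Then $e\le e'\otimes1$. Let $g$ project onto the closed span of the ranges of $T_0e',\dots,T_re'$. Let $h\le g\otimes1$ project onto the orthogonal complement of the range of $P(e'\otimes1)$ within the range of $g\otimes1$.

The right annihilation operators $D_k$ satisfy $[D_k,s_j]=\delta_{kj}\Omega$, where $\Omega$ is the vacuum projection. Since $Pe=0$, $hP(e'\otimes1)=0$, and $1\otimes D_k$ commutes with $e'\otimes1$, we get
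$$h(T_k\otimes\Omega)e=h\,[1\otimes D_k,P]\,e=0\qquad(k\ge1).$$
Multiplying on the right by $1\otimes\Omega$ gives $h(T_k\mathbb E(e)\otimes\Omega)=0$, and hence $h(T_ke'\otimes\Omega)=0$. Faithfulness of $\mathbb E$ gives $h(T_ke'\otimes1)=0$. The same then holds for $k=0$, so $h=0$.

Thus $P(e'\otimes1)$ has dense range in the range of $g\otimes1$. Comparing traces, $\mathrm{Tr}\,g=\mathrm{Tr}\,e'-\mathrm{Tr}\,e<\mathrm{Tr}\,e'$. But $T_0+\sum_k\lambda_kT_k$ maps the range of $e'$ injectively into that of $g$, a contradiction. ∎

The next lemma removes a small kernel completely.

**Lemma 4.** *Let $b:\mathcal M\times\mathbb R^k\to\mathbb R^l$ be bilinear. Suppose that every subspace $\mathcal M'\subset\mathcal M$ satisfies*
$$\dim\mathcal M'\le C\,\big(\dim\mathrm{span}\,b(\mathcal M',\mathbb R^k)\big)^2.\tag{11}$$
*For independent sign vectors $x_1,x_2,\dots$, the first $s$ with $\bigcap_{j\le s}\ker b(\cdot,x_j)=0$ has expectation at most $4\sqrt{(C+1)\dim\mathcal M}$.*

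*Proof.* Let $\mathcal M'\ne0$ be the current intersection. Let $\rho$ be the largest rank of $b(\cdot,x)$ on $\mathcal M'$, attained at $x_0$ with kernel $\mathcal M''$. As in Flanders (1962), $b(\mathcal M'',x)\subset b(\mathcal M',x_0)$ for every $x$, since otherwise the rank at $x_0+\varepsilon x$ would be larger. Hence
$$\dim\mathcal M'\le\rho+C\rho^2\le(C+1)\rho^2.$$

A nonzero $\rho\times\rho$ minor is a polynomial of degree $\rho$ in $x$. It vanishes to order at least $\rho-r$ wherever the rank is $r$. By the multiplicity Schwartz–Zippel lemma (Dvir et al., 2013), its mean order of vanishing on $\{-1,1\}^k$ is at most $\rho/2$. So the expected rank at a sign vector is at least $\rho/2$.

Consequently, $\sqrt{\dim\mathcal M'}$ decreases in conditional expectation by at least $1/(4\sqrt{C+1})$ at each step until it reaches zero. Summing over the steps proves the lemma. ∎

### A.6. Proof of Part (b)

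Consider split-sign patterns. Choose a rational $\alpha'\in(\alpha_0,\alpha)$ and take $n$ from Proposition 2, Case I. Suppose first that $N=n\ell$, and let $\Xi'$ consist of the first $\alpha'N$ patterns.

Split the real components of $Q$ and $\Xi'$ into $\ell\times\ell$ blocks. The system $L_Q\Xi'=0$, $L_Q^T\Xi'=0$ multiplies the unknown blocks by sign matrices on the right and on the left. It therefore has the form in Lemma 3, and its scalar version is (8). So the Hermitian solutions of $Q\Xi'=0$ form a space $\mathcal M$ of dimension $o(N^2)$. Rounding $N$ to a multiple of $n$ changes this estimate by $O(N)$.

The symmetric operators with range in a fixed space of dimension $\rho$ form a space of dimension at most $\rho^2$. Thus $b(Q,x)=Qx$ satisfies (11) with $C=1$. By Lemma 4 and Markov's inequality, the remaining $(\alpha-\alpha')N-O(1)$ patterns force $Q=0$ w.h.p.

After scaling, split-sign states lie on the unit sphere. So (R) gives the continuous-valued case. ∎

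### A.7. Proof of Part (a)

Again we begin with split-sign patterns. A sign vector lies in a given subspace of codimension $c$ with probability at most $2^{-c}$. In particular, the patterns used below are linearly independent over $\mathbb R$ w.h.p. We write $\mathrm{span}\,\Xi$ for their real span.

Borrowing a term from rigidity theory, call a matrix $Y$ of the same size as $\Xi$ a *motion* if
$$\mathcal G(Y)=Y\Xi^*+\Xi Y^*$$
is diagonal. By (1), an admissible $W$ satisfies $\langle Y,W\Xi\rangle=\sum_{i<j}\mathcal B(w_{ij},\mathcal G(Y)_{ij})$. So the motions form the orthogonal complement of $\{W\Xi: W\text{ admissible}\}$. The matrices $\Xi A$, with $A$ real and skew-symmetric, are the *trivial* motions. Their orthogonal complement is the set of right-hand sides in (a). We must therefore show that every motion is trivial.

Fix $\alpha/\alpha_0<\nu'<\nu<1$, and put $n'=\lfloor\nu'N\rfloor$ and $n=\lfloor\nu N\rfloor$. Let $\Xi_k$ consist of the first $k$ rows of $\Xi$, and $\Xi_H$ of the rows in a set $H$.

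*Step 1: approximate dimension.* Let $k\in\{n',n\}$, and extend the sequence of patterns independently beyond $p$. Let $d_j$ be the dimension of the space of Hermitian $k\times k$ matrices annihilating the first $j$ patterns, restricted to $k$ neurons. We claim that
$$d_j=4k^2-8kj+\tfrac12j^2+o(N^2)\qquad\text{uniformly for }j\le\alpha_0k.\tag{12}$$
The range of such a matrix is orthogonal to the first $j$ patterns, so $d_j-d_{j+1}\le8k-j$. Thus the error in (12) decreases by at most $1/2$ at each step. It equals $-3k$ at $j=0$. By (b), it is $O(\varepsilon)k^2$ at $j=\lfloor(\alpha_0+\varepsilon)k\rfloor$ for every small fixed $\varepsilon>0$. This proves (12).

Let $\mathcal M$ be the space of motions of $\Xi_n$ modulo the trivial ones. The map $W\mapsto W\Xi_n$ on admissible matrices has rank at least $d_0-d_p-n$. Hence (12) gives
$$\dim\mathcal M=o(N^2).\tag{13}$$

*Step 2: injectivity.* For any prescribed set $H$ of at least $1.1p$ neurons, w.h.p.
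$$c\mapsto c\,\Xi_H^*\ \text{ is injective on row vectors }c\in\mathbb O^p.\tag{14}$$
Indeed, for $p$ of the neurons the kernel has dimension $o(N)$ by Lemma 3, since the scalar version $c\mapsto c\bar\xi$ is injective at $\xi=1$. Each further neuron reduces a nonzero kernel with probability at least $1/2$.

We apply (14) to the first $n'$ neurons. We also divide the first $n$ neurons into three nearly equal parts, and apply it to the union of any two parts. This is allowed because $2/(3\alpha_0)>1.1$.

*Step 3: the use of non-associativity.* Define
$$\mathcal C_k=\{c\,\Xi_k^*:c\in\mathbb O^p\},\qquad Z_k=\{y\in\mathbb O^k:uy^*\in\mathcal C_k\text{ for all }u\in\mathbb O\}.$$
Clearly $Z_k\supset\mathrm{span}\,\Xi_k$. We claim that w.h.p.
$$Z_n=\mathrm{span}\,\Xi_n.\tag{15}$$

By (1), a row of weights annihilating $\Xi_k$ is orthogonal to $\mathcal C_k$, and hence annihilates $Z_k$. For $k=n'$ and $j\ge p$, this gives $d_j-d_{j+1}\le8n'-\dim Z_{n'}$. Sum over $\varepsilon N$ consecutive values of $j$ starting at $p$, use (12), and let $\varepsilon\to0$. We obtain $\dim Z_{n'}=p+o(N)$.

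For $k\ge n'$, restriction $Z_{k+1}\to Z_k$ is injective by (14). Take $y\in Z_k\setminus\mathrm{span}\,\Xi_k$, and write $uy^*=c(u)\Xi_k^*$, where $c(u)$ is unique. If $r$ is the next row of $\Xi$, then $y$ extends to $Z_{k+1}$ exactly when
$$c(u)r^*=u\big(c(1)r^*\big)\qquad\text{for all }u.$$

This condition is linear in $r$. Suppose it holds for every $r$. Rows with a single nonzero entry give $c^\mu(u)v=u(c^\mu(1)v)$ for all $u,v$. Taking $v=1$ gives $c^\mu(u)=uc^\mu(1)$, and then $c(1)$ is real by (2). This would put $y$ in $\mathrm{span}\,\Xi_k$.

So $y$ extends with probability at most $1/2$. There are $n-n'$ steps, which is of order $N$, and only $o(N)$ excess dimensions. This proves (15).

*Step 4: verification of (11).* Fix $\Xi_n$ satisfying (13)–(15), and write $X=\Xi_n$. Define
$$b(Y,r)=rY^*\bmod\mathcal C_n,\qquad Y\in\mathcal M,\ r\in\mathbb O^p.$$
This is well defined because $r(XA)^*=(rA^T)X^*$.

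Let $\mathcal M'\subset\mathcal M$, and let $\rho$ be the dimension of the span of $b(\mathcal M',\mathbb O^p)$. Call a space *small* if it depends only on $X$ and $\mathcal M'$ and its dimension is at most an absolute constant times $\rho$. We show that every class in $\mathcal M'$ has a representative whose columns lie in one small space and whose rows lie in another. Viewing these representatives as real $8n\times p$ matrices then gives $\dim\mathcal M'=O(\rho^2)$.

By (15), the map $y\mapsto(u\mapsto uy^*\bmod\mathcal C_n)$ has kernel $\mathrm{span}\,X$. It sends the columns of all motions representing $\mathcal M'$ into a space of dimension $8\rho$. So there is a fixed matrix $Y_0$, with at most $8\rho$ columns, such that each of these motions is
$$Y=XA+Y_0A_0\qquad\text{with }A,A_0\text{ real}.$$
Put $S=A+A^T$.

Let $H$ be one of the three parts. Take $t,t'\in\mathbb R^n$ supported on $H$ and off $H$, respectively, with $t^TY_0=t'^TY_0=0$. These are $O(\rho)$ linear conditions on each vector. Since $\mathcal G(Y)$ is diagonal,
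$$0=t^T\mathcal G(Y)t'=(t^TXS)X^*t'.$$
By (14), all the rows $t^TXS$ lie in a small space. Let $J_1\subset\mathbb R^p$ be the small space spanned by their real components, over the three parts.

If $a\perp J_1$, then $t^TX(Sa)=0$ for all these $t$. The vectors $t$ span a subspace of codimension $O(\rho)$ in $\mathbb R^n$, and the columns of $X$ are independent. So $Sa$ lies in a small space $J_2$.

Let $\Pi$ be the orthogonal projection onto $J_1+J_2$. Then $(1-\Pi)S(1-\Pi)=0$, which says that $A-\Pi(S-\frac12S\Pi)$ is skew-symmetric. After subtracting a trivial motion, the columns of $Y$ therefore lie in the small space spanned by the columns of $Y_0$ and $X\Pi$.

Finally, let $y_i$ be a row of this representative with $i\in H$. For $t'$ supported off $H$ with $t'^TY_0=0$ and $t'^TX\Pi=0$, we have
$$0=(\mathcal G(Y)t')_i=y_iX^*t'.$$
By (14), $y_i$ lies in a small space. This proves (11) with an absolute constant.

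*Step 5: conclusion.* Let $Y$ be a motion of the whole matrix $\Xi$. Its first $n$ rows form a motion $Y_n$ of $X$. For $i>n$, the rows $y_i$ of $Y$ and $r_i$ of $\Xi$ satisfy
$$y_iX^*+r_iY_n^*=0,$$
so $b(Y_n,r_i)=0$. The $r_i$ are $N-n$ sign vectors, independent of each other and of $X$. By (13), Step 4 and Lemma 4, w.h.p. these equations force $Y_n$ to be trivial.

Subtracting the corresponding trivial motion of $\Xi$, we may assume $Y_n=0$. Then $y_iX^*=0$, so $y_i=0$ by (14). Hence every motion is trivial, which proves (a) for the split-sign model.

In particular, for large $N$ the map $W\mapsto W\Xi$ has rank $8Np-\binom p2$ at some point of $(S^7)^{N\times p}$. By (R), almost everywhere its rank is at least this large and the patterns are independent. Its image lies in the space of right-hand sides described in (a), which has exactly this dimension. This proves the continuous-valued case. ∎
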